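# A NOTE ON GROWTH RATES OF TIHONOV APPROXIMANTS OF p-MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian bounded the squared distance between two Tihonov approximants of a monotone complementarity problem by the increase of their squared two-norms. We extend this growth inequality to continuous operators on $\Re^n_+$ that are accretive for the $p$-norm, $1<p<\infty$, and need not be monotone. The square is replaced by an $r$-th power. The norm of the approximant is replaced by a nondecreasing quantity equivalent to it, with a constant that depends on the dimension but not on the operator. Put $q=\max\{2,p/(p-1)\}$. For geometrically decreasing parameters and $n\ge2$, every $r>q$ is admissible and no $r<q$ is. For arbitrary decreasing parameters, every $r>q+2$ is admissible.

AMS(MOS) Classification: 90C33, 47H06, 47H09

Keywords: Accretive operators, complementarity, Tihonov regularization, variation, metastability.

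## SIGNIFICANCE AND EXPLANATION

A growth inequality limits how often a regularized solution can move appreciably as the parameter is reduced, however ill-conditioned the problem may be. We obtain such an inequality for a class of nonmonotone problems. When the parameter is reduced by a fixed factor at each step, we determine its critical exponent in every fixed dimension $n\geq 2$. For all $p\ge2$ this exponent is $2$, as in the monotone case.

## 1. Introduction

For $F:\Re^n_+\to\Re^n$, the *complementarity problem* $NLCP(F)$ asks for a point $z\ge0$ at which $F(z)$ is nonnegative and orthogonal to $z$. Fix $1<p<\infty$, let $Jt=|t|^{p-1}\operatorname{sgn}t$, and apply $J$ to vectors coordinatewise. We call $F$ *$p$-monotone* if
$$\langle F(x)-F(y),\,J(x-y)\rangle\ge0\qquad\forall x,y\in\Re^n_+ .$$
This is accretivity for the $p$-norm, and for $p=2$ it is monotonicity. Examples include $I-T$ with $T$ nonexpansive in the $p$-norm. Another is $F(x)=(x_1+2x_2)(1,2^{p-1})$, which is monotone only if $p=2$.

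Let $\varepsilon_1>\varepsilon_2>\dots>0$, and let the *approximant* $x_k$ solve $NLCP(F+\varepsilon_kI)$. For monotone $F$, Theorem 3.1 of [Subramanian, 1985], which sharpens an estimate in [Brézis, 1973], states that
$$\|x_l-x_k\|_2^2\le\frac{\varepsilon_k-\varepsilon_l}{\varepsilon_k+\varepsilon_l}\left\{\|x_l\|_2^2-\|x_k\|_2^2\right\},\qquad l>k.\tag{1.1}$$
This is a rearrangement of $\langle\varepsilon_kx_k-\varepsilon_lx_l,x_l-x_k\rangle\ge0$, and its value lies in the telescoping right side. For $p\ne2$ the rearrangement is not available, and the $p$-norm of the approximants can even decrease.

Every $p$-monotone operator is a $P_0$-function. Regularization of that class is studied in [Facchinei & Kanzow, 1999] and [Sznajder & Gowda, 1999]. Convergence of the approximants of a solvable continuous $p$-monotone problem follows from [Reich, 1980]. On the quantitative side, [Kohlenbach, 2011] gives a simple rate of metastability in Hilbert space, and [Avigad & Rute, 2015] bound the fluctuations of ergodic averages of linear operators in uniformly convex spaces. The closest results known to us for nonlinear operators and $p\neq2$ are the rates of metastability of [Kohlenbach & Sipoş, 2021] and [Sipoş, 2022]. They hold in all spaces that are both uniformly convex and uniformly smooth, but they are of very high complexity and give no inequality like (1.1).

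Our principal theorem gives such an inequality for every continuous $p$-monotone operator. Put
$$q=\max\{2,\ p/(p-1)\}.$$
For geometrically decreasing parameters, (1.1) extends with any exponent $r>q$, once the norm on the right is replaced by an equivalent nondecreasing quantity. It fails for $r<q$, already in the plane. For arbitrary decreasing parameters it extends with any $r>q+2$. The constant of equivalence depends on $n$, as it must when $r<p$. For $p\ne2$ we do not settle the endpoint $r=q$ or the best exponent for arbitrary parameters. For $p=2$, (1.1) remains the sharper statement.

Throughout, $n\ge2$ and $\|\cdot\|$ is the $p$-norm. Absolute values, medians and inequalities of vectors are taken coordinatewise, and a scalar added to a vector is added to each coordinate. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $n$ and $p$ and may change from line to line. We use the elementary relation
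$$Js-Jt=\kappa\,(s-t)(|s|+|t|)^{p-2},\qquad c\le\kappa\le C,\tag{1.2}$$
whose right side is read as $0$ if $s=t=0$. The solution set of $NLCP(F)$ is $\overline S(F)$, and ∎ closes a proof.

## 2. Accretive operators and NLCP(F)

**2.1 Definition.** *A multifunction $A$ on $\Re^n$ is accretive if $\langle g-g',J(x-x')\rangle\ge0$ whenever $g\in Ax$ and $g'\in Ax'$. It is m-accretive if, in addition, $I+\mu A$ is onto for every $\mu>0$. In that case $x(\varepsilon)$ denotes the unique solution of $-\varepsilon x\in Ax$, and*
$$Z(\alpha)=\{y:\ \|g\|\le\alpha\text{ for some }g\in Ay\}.$$

The following facts are standard.

**2.2 Proposition.** *If $F$ is continuous and $p$-monotone, then*
$$Ax=\{F(x)-s:\ s\ge0,\ \langle s,x\rangle=0\},\qquad x\ge0,$$
*is m-accretive, and $x(\varepsilon)$ is the unique solution of $NLCP(F+\varepsilon I)$. For every m-accretive $A$ and $\varepsilon>\varepsilon'>0$,*
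$$\|x(\varepsilon')-x(\varepsilon)\|\le(1-\varepsilon'/\varepsilon)\|x(\varepsilon')\|.\tag{2.3}$$
*This also holds for $\varepsilon'=0$ if $x(0)$ denotes any zero of $A$.*

**Proof**

If $s_i>0$, then $x_i=0$, so $-s_iJ(x_i-x_i')\ge0$ for every $x'\ge0$. Hence $A$ is accretive.

Given $b$ and $\mu$, put $G(x)=x-b+\mu F(x)$ and take $R>\|G(0)\|$. By Brouwer's theorem some $z$ is the projection of $z-G(z)$ onto $[0,R]^n$. Then $G_i(z)\le0$ whenever $z_i>0$, so
$$\|z\|^p\le\langle G(z)-G(0),Jz\rangle\le\|G(0)\|\,\|z\|^{p-1}.$$
The upper bounds are therefore inactive and $z$ solves $NLCP(G)$. This means that $b\in z+\mu Az$.

Finally, for $x=x(\varepsilon)$ and $x'=x(\varepsilon')$, accretivity reads $\varepsilon\|x'-x\|^p\le(\varepsilon-\varepsilon')\langle x',J(x'-x)\rangle$. Hölder's inequality gives (2.3). ∎

We next describe operations that produce new approximate zeros of $A$ from given ones.

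**2.4 Definition.** *Given weights $\omega_1,\omega_2,\omega_3\ge0$ with sum one, the mean of $t_1,t_2,t_3\in\Re$ is the unique $b$ with $\sum\omega_jJ(b-t_j)=0$. A formula of depth $0$ is a variable. A formula of depth at most $d+1$ is a mean, with fixed weights, of three formulas of depth at most $d$. Means and formulas act on vectors coordinatewise.*

Means with one weight zero give all convex combinations of two points. Formulas and medians are nondecreasing in each argument and commute with all affine maps of $\Re$. Consequently they take values between their extreme arguments, are 1-Lipschitz for the maximum norm, and preserve every linear inequality that involves at most two coordinates.

The next statement is essentially contained in the description of contractive sets by [Davis & Enflo, 1989]; for subspaces compare [Andô, 1966]. We include a proof.

**2.5 Proposition.** *Let $p\ne2$. A closed set $G\subset\Re^N$ that is stable under means is stable under medians of three points.*

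**Proof**

First let $V$ be a subspace that is stable under means. For $u,v\in V$, the mean $b$ of $u,v,0$ with weights proportional to $1,1,\lambda$ satisfies $\lambda Jb=J(u-b)+J(v-b)$. Letting $\lambda\to\infty$ gives $Ju+Jv\in J(V)$. Thus $J(V)$ is a subspace, and its vectors have the same supports as those of $V$.

Let $u\in V\setminus\{0\}$ have minimal support $S$, and let $v\in V$. If $p>2$, the derivative of $J(u+tv)$ at $t=0$ lies in $J(V)$ and is supported in $S$, so it is a multiple of $Ju$. If $p<2$, the derivative of $J^{-1}(Ju+tJv)$ is likewise a multiple of $u$. In both cases $v$ is proportional to $u$ on $S$. By induction on the dimension, $V$ has a basis of disjointly supported vectors.

In general $G$ is convex, and we may assume $0\in G$. Its span $V$ is an increasing union of dilates of $G$ about a relative interior point, so $V$ is stable. Within $V$, the set $G$ is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique [Rockafellar, 1970, Theorem 18.8].

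Such a half-space is the closure of an increasing union of dilates of $G$, and is therefore stable. So are its reflection in a boundary point, its bounding hyperplane, and the direction space $V_0$ of that hyperplane. Use the disjointly supported basis of $V$ as coordinates; medians still act coordinatewise. Since $V_0$ has a basis of $\dim V-1$ disjointly supported vectors, its equation involves at most two of these coordinates. The half-space is thus stable under medians. ∎

We need a quantitative version. Its proof amplifies accuracy by composition, in the spirit of [Moore & Shannon, 1956].

**2.6 Proposition.** *Let $p\ne2$ and $0<\tau\le1/2$. There is a formula $\phi$ of depth at most $C\log^4(1/\tau)$ with error $\tau$, meaning that*
$$|\phi(t)-\operatorname{med}t|\le\tau(\max t-\min t)\qquad\forall t\in\Re^3 .$$

**Proof**

By affine invariance it suffices to obtain absolute error $\tau$ on $[0,1]^3$. Take a fine finite net $t^1,\dots,t^N$ of the cube, and apply Proposition 2.5 to the closure of the set of vectors $(\phi(t^1),\dots,\phi(t^N))$. Together with the Lipschitz property, this shows that formulas of arbitrarily small error exist.

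Let $\phi$ have depth $d$ and error $\tau\le1$, and put $\psi(a,b,t)=\phi(a,b,\phi(a,b,t))$. We claim that on $[0,1]^3$
$$|\psi(a,b,t)-\operatorname{med}(a,b,t)|\le2\tau|a-b|+\tau^2 .$$
This is clear if $t$ lies between $a$ and $b$. If $t>\max(a,b)$, then by monotonicity of $\phi$ the number $t'=\phi(a,b,t)$ satisfies
$$\max(a,b)-\tau|a-b|\le t'\le\max(a,b)+\tau .$$
So the triple $(a,b,t')$ has range at most $|a-b|+\tau$, and its median is within $\tau|a-b|$ of $\max(a,b)$. This gives the claim, and the remaining case is symmetric.

Now let $\mu=\operatorname{med}(t_1,t_2,t_3)$ and $z=\phi(t_1,t_2,t_3)$. The six numbers $\psi(z,t_i,t_j)$, $i\ne j$, are within $4\tau$ of $\mu$. One of them is within $3\tau^2$: take $t_i=\mu$, and take $t_j$ so that $\mu$ lies between $z$ and $t_j$.

If $a$ and $b$ are within $O(\tau)$ of $\mu$, then
$$\phi\big(\psi(a,b,t_1),\psi(a,b,t_2),\psi(a,b,t_3)\big)=\operatorname{med}(a,b,\mu)+O(\tau^2),$$
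because the nondecreasing map $\operatorname{med}(a,b,\cdot)$ commutes with the median. The number $\operatorname{med}(a,b,\mu)$ is at least as close to $\mu$ as both $a$ and $b$. Combining the six candidates in three such rounds gives a formula of depth at most $12d$ and error $C_0\tau^2$, where $C_0\ge1$ is absolute.

Starting from error $1/(2C_0)$, we reach error $2^{-2^j}$ at depth $C\,12^j$. Since $12<2^4$, the result follows. ∎

**2.7 Definition.** *The hull $H(Y)$ of a finite set $Y\subset\Re^n$ consists of all $w$ such that $(w_i,w_{i'})\in\operatorname{conv}\{(y_i,y_{i'}):y\in Y\}$ for every pair $i\neq i'$. A link is a vector $a\ge0$ with at most two nonzero entries.*

The hull is convex, contains $Y$, increases with $Y$, and is stable under medians. For a link $a$, relation (1.2) gives
$$\langle Ja,Ju\rangle=\kappa\,\langle a,u\rangle\langle a,|u|\rangle^{p-2},\qquad c\le\kappa\le C.\tag{2.8}$$

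**2.9 Proposition.** *Let $Y\subset[0,1]^n$ be finite and nonempty.*

*a) There are $z\in H(Y)$ and links $a_1,\dots,a_n$ such that $z=\sum_eJa_e$ and $\langle a_e,w-z\rangle\ge0$ for all $e$ and all $w\in H(Y)$.*

*b) Let $p\ne2$, let $A$ be m-accretive, and suppose that $Y\subset Z(\alpha)$ with $\alpha>0$. For $0<\tau\le1/2$, every point of $H(Y)$ is within $\tau$ of $Z(K\alpha)$ in the maximum norm, where $\log K\le C\log^5(1/\tau)$.*

**Proof**

We use the interpolation argument of [Baker & Pixley, 1975]. Let $S$ be a set of coordinates containing three distinct elements $i_1,i_2,i_3$. If $w^j$ agrees with $z$ on $S\setminus\{i_j\}$, then $\operatorname{med}(w^1,w^2,w^3)$ agrees with $z$ on $S$. Thus at most $n$ levels of medians lead from points that agree with $z$ on pairs of coordinates to $z$ itself. The same holds with "is at most $z$" in place of "agrees with $z$".

a) The planar sets $\operatorname{conv}\{(y_i,y_{i'}):y\in Y\}+\Re^2_+$ are described by finitely many inequalities $\langle a,\cdot\rangle\ge b_a$. Here $a$ is a nonzero link and $b_a=\min_Y\langle a,y\rangle\geq0$. The map
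$$\lambda_a\longmapsto\Big(b_a-\sum_{a'\ne a}\lambda_{a'}\langle a,Ja'\rangle\Big)_+\Big/\langle a,Ja\rangle$$
sends the box $\prod_a[0,b_a/\langle a,Ja\rangle]$ into itself. At a fixed point, $z=\sum\lambda_aJa$ satisfies $\langle a,z\rangle\ge b_a$ for all $a$, with equality when $\lambda_a>0$.

For each pair of coordinates, some point of $\operatorname{conv}Y$ is therefore at most $z$ on that pair. Interpolation gives $w\in H(Y)$ with $w\le z$. If $\lambda_a>0$, then $b_a\le\langle a,w\rangle\le\langle a,z\rangle=b_a$, so $w=z$ on the support of $a$. Outside these supports, $0\le w_i\le z_i=0$. Hence $z=w\in H(Y)$. By Carathéodory's theorem $n$ of the links with $\lambda_a>0$ suffice to represent $z$. Rescale them, and add zero links if necessary.

b) Consider first a mean $b$ of points $y_1,y_2,y_3\in Z(\alpha)\cap[-1,2]^n$. Choose $g_j\in Ay_j$ with $\|g_j\|\le\alpha$. For $0<\theta\le1$ put $\mu=\theta/\alpha$, and solve $b=z+\mu g$ with $g\in Az$. Accretivity gives
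$$\langle b-z-\mu g_j,\ J(z-y_j)\rangle\ge0 .$$
Hence $\|z-y_j\|\le\|b-y_j\|+1\le C$. Averaging, and using $\sum\omega_jJ(b-y_j)=0$, we get
$$\sum_j\omega_j\langle z-b,\ J(z-y_j)-J(b-y_j)\rangle\le C\theta .$$
By (1.2) the left side is at least $c\|z-b\|_\infty^s$, where $s=\max\{p,2\}$. So for $0<\tau'\le1$, the choice $\theta=c\tau'^s$ puts $b$ within $\tau'$ of $Z(C\tau'^{-s}\alpha)$.

Now let $w\in H(Y)$. On each pair of coordinates, $w$ agrees with a convex combination of three points of $Y$. By interpolation and Proposition 2.6, $w$ is within $\tau/2$ of the value on $Y$ of a formula of depth $d\le C\log^4(1/\tau)$. Evaluate this formula level by level, correcting each mean as above with $\tau'=\tau/(2d)$. The errors add, so all the points stay in $[-1,2]^n$. This gives the assertion with $K=(C\tau'^{-s})^d$. ∎

## 3. Properties of approximants

**3.1 Theorem.** *Let $1<p<\infty$ and let $F:\Re^n_+\to\Re^n$ be continuous and $p$-monotone. Let $\varepsilon_1>\varepsilon_2>\dots>0$, and let $x_k$ solve $NLCP(F+\varepsilon_kI)$. Assume that either*

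*a) $r>q$, and $\varepsilon_{k+1}\le\vartheta\varepsilon_k$ for all $k$ and some $\vartheta<1$; or*

*b) $r>q+2$.*

*Then there is a nondecreasing sequence $\nu_k$ with $\|x_k\|\le\nu_k\le B\|x_k\|$ such that*
$$\|x_l-x_k\|^r\le\frac{\varepsilon_k-\varepsilon_l}{\varepsilon_k+\varepsilon_l}\left\{\nu_l^r-\nu_k^r\right\}\qquad\forall\, l>k.\tag{3.2}$$
*The constant $B$ depends only on $n,p,r$ and, in case (a), $\vartheta$.*

The proof compares each approximant with the point $z$ that Proposition 2.9(a) assigns to a tail of the sequence. Along a large subsequence the links of these points hardly change. There we construct an almost additive quantity, which takes over the role of the difference of squared norms in (1.1).

**3.3 Definition.** *Let $\eta=1/\log m$. A chain of length $m$ consists of points $z_0,\dots,z_m\in[0,1]^n$ and links $a^k_e$, $0\le k\le m$, $1\le e\le n$, such that*

*(i) $z_k=\sum_eJa_e^k$;*

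*(ii) $\sigma_e(k,l):=\langle a_e^k,z_l-z_k\rangle\ge0$ for $k<l$;*

*(iii) the links $a^0_e,\dots,a^m_e$ are supported in one pair $I_e$ of coordinates, and $|a_e^k-a_e^l|\le\eta a_e^l+1/m$ for all $k,l$.*

By (i), all entries of the links are at most $1$. A subsequence of a chain is again a chain. Below, $m$ exceeds a constant depending on $n$ and $p$, and $P$ denotes a factor of the form $C\log^Cm$. We put
$$\Delta_j=z_{j+1}-z_j,\qquad\bar\rho=\frac1m\Big(1+\sum_{j<m}|\Delta_j|\Big)\in[1/m,2]^n.$$
For $I_e=\{i,i'\}$, the *imbalance* of a vector $\rho$ is $\iota_e(\rho)=|a^0_{e,i}\rho_i-a^0_{e,i'}\rho_{i'}|$. It is a seminorm, and $\iota_e(|u|)\le|\langle a_e^0,u\rangle|$.

**3.4 Lemma.** *Given a chain, let $\bar\rho\le\rho\le3$ and $\gamma\ge1/m$ satisfy*
$$\iota_e(\rho)\le2\eta\langle a_e^0,\rho\rangle+\gamma\qquad\forall e.\tag{3.5}$$
*Put $\beta_e=\frac12\langle a^0_e,\rho\rangle+1/m$ and*
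$$T(k,l)=(p-1)\sum_e\beta_e^{p-2}\sigma_e(k,l)+\frac12\sum_i\rho_i^{p-2}(z_{l,i}-z_{k,i})^2 .$$
*Then there are numbers $t_j\ge0$ such that, for all $k<l$,*
$$T(k,l)\le\sum_{k\le j<l}t_j,\qquad\frac1m\sum_{j<m}t_j\le P\Big(\frac{\|\rho\|^{p-2}}m+\gamma^{p-1}\Big).$$

**Proof**

Let $b^k_{e,i}=a^k_{e,i}\rho_i$. By (iii), $b^k_{e,i}\le C\beta_e$. Call $e$ *heavy* if $\eta\beta_e\ge\gamma$. For heavy $e$, (iii) and (3.5) give
$$b^k_{e,i}=\beta_e(1+O(\eta))\qquad\text{for all }k\text{ and both }i\in I_e .$$

Fix $k<l<h$, and put $d=z_l-z_k$, $v=z_h-z_l$ and $y_i=v_i/\rho_i$. Direct expansion gives
$$T(k,l)+T(l,h)-T(k,h)=(p-1)\sum_e\beta_e^{p-2}\langle b_e^l-b_e^k,y\rangle-\sum_i\rho_i^{p-2}d_iv_i.\tag{3.6}$$
We show that the two sums nearly cancel.

Call a heavy $e$ with $I_e=\{i,i'\}$ *tight* if $|\langle b_e^k,y\rangle|<\eta\beta_e(|y_i|+|y_{i'}|)$. In that case $y_iy_{i'}<0$ and $|y_i/y_{i'}|=1+O(\eta)$. Form the graph on the coordinates whose edges are the pairs $I_e$ with $e$ tight. Let $s_i$ be the least value of $|y|$ on the component of $i$. Define $\tilde y_i=s_i^{2-p}Jy_i$, with $\tilde y_i=0$ if $y_i=0$. Components have at most $n$ vertices, so $\tilde y_i=y_i(1+O(\eta))$. By (i),
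$$\sum_e\langle Jb_e^l-Jb_e^k,\tilde y\rangle=\sum_i\rho_i^{p-1}d_i\tilde y_i=\sum_i\rho_i^{p-2}d_iv_i+O(\eta)\big(T(k,l)+T(l,h)\big).\tag{3.7}$$

It remains to estimate
$$D_e=\langle Jb_e^l-Jb_e^k,\tilde y\rangle-(p-1)\beta_e^{p-2}\langle b_e^l-b_e^k,y\rangle .$$

If $e$ is tight, then $s_i=s_{i'}=s$. For $b=b_e^k$ and for $b=b_e^l$, the numbers $b_iy_i$ and $b_{i'}y_{i'}$ have opposite signs and moduli $\beta_es(1+O(\eta))$. The mean value theorem gives
$$\langle Jb,\tilde y\rangle=s^{2-p}\big(J(b_iy_i)+J(b_{i'}y_{i'})\big)=(p-1)\beta_e^{p-2}\langle b,y\rangle(1+O(\eta)).$$

If $e$ is heavy but not tight, we expand each coordinate separately. Since $b_e^l-b_e^k=O(\eta\beta_e)$,
$$|D_e|\le C\eta^2\beta_e^{p-1}(|y_i|+|y_{i'}|)\le C\eta\beta_e^{p-2}|\langle b_e^k,y\rangle| .$$

Now $\langle b_e^k,y\rangle=\sigma_e(k,h)-\sigma_e(k,l)$ and $\langle b_e^l,y\rangle=\sigma_e(l,h)$. So for every heavy $e$,
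$$|D_e|\le C\eta\beta_e^{p-2}\big(\sigma_e(k,l)+\sigma_e(l,h)+\sigma_e(k,h)\big).$$

If $e$ is not heavy, then $|D_e|\le C\beta_e^{p-1}\|y\|_1\le C\sum_{l\le j<h}\ell_j$, where
$$\ell_j=(\gamma/\eta)^{p-1}\sum_i|\Delta_{j,i}|/\rho_i,\qquad\sum_{j<m}\ell_j\le nm(\gamma/\eta)^{p-1}.$$

Combining these estimates with (3.6) and (3.7), we obtain
$$|T(k,l)+T(l,h)-T(k,h)|\le C\eta\big(T(k,l)+T(l,h)+T(k,h)\big)+C\sum_{k\le j<h}\ell_j .$$
Thus each of $T(k,h)$ and $T(k,l)+T(l,h)$ is at most $1+C\eta$ times the other, plus $C\sum_{k\le j<h}\ell_j$.

Repeated bisection of an interval takes at most $\lceil\log_2m\rceil$ levels, and $(1+C\eta)^{\lceil\log_2m\rceil}\le C$. Hence the first assertion holds with $t_j=C\big(T(j,j+1)+\ell_j\log m\big)$, and also
$$\sum_{j<m}T(j,j+1)\le C\,T(0,m)+C\log m\sum_{j<m}\ell_j .$$
For $p\ge2$ we have $T(0,m)\le C\|\rho\|^{p-2}$. For $p<2$ we have $T(0,m)\le Cm^{2-p}\le Cm\gamma^{p-1}$. The second assertion follows. ∎

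**3.8 Lemma.** *In every chain, $\bar\rho$ satisfies (3.5) with $\gamma=7/m$, and $\|\bar\rho\|\le Pm^{-1/q}$.*

**Proof**

By (ii) and (iii), $\langle a_e^0,\Delta_j\rangle\ge-\eta\langle a_e^0,|\Delta_j|\rangle-2/m$. Therefore
$$\iota_e(|\Delta_j|)\le|\langle a_e^0,\Delta_j\rangle|\le\langle a_e^0,\Delta_j\rangle+2\eta\langle a_e^0,|\Delta_j|\rangle+4/m .$$
The first terms on the right telescope to at most $2$. Averaging over $j$ proves the first claim.

Now apply Lemma 3.4 with $\rho=\bar\rho$. The Cauchy–Schwarz inequality gives
$$\sum_i\bar\rho_i^{\,p-2}(\bar\rho_i-1/m)^2\le\frac2m\sum_{j<m}T(j,j+1)\le P\big(\|\bar\rho\|^{p-2}/m+m^{1-p}\big).$$
Unless $\bar\rho\le2/m$, the left side is at least $c\|\bar\rho\|^p$. In either case $\|\bar\rho\|\le P(m^{-1/2}+m^{-(p-1)/p})$. ∎

**3.9 Lemma.** *Let $p\ne2$, let $M$ be sufficiently large, and let $x_k,x_k'\in[0,1]^n$ for $0\le k\le M$. Put $H_k=H(\{x_l,x_l':l\ge k\})$, and suppose that*
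$$\langle x,J(w-x)\rangle\ge-M^{-p}\qquad\text{for }k<M,\ x\in\{x_k,x_k'\},\ w\in H_{k+1}.\tag{3.10}$$
*Then $\min_k\|x_k-x_k'\|\le\exp(C\sqrt{\log M})\,M^{-1/q}$.*

**Proof**

Choose $z_k\in H_k$ and links $a_e^k$ by Proposition 2.9(a). Name each pair so that $x_k$ is at least as far from $z_k$ as $x'_k$ is. It then suffices to bound $\|x_k-z_k\|$ for one index $k$.

Divide $[0,1]$ into $[0,1/M]$ and $O(\log^2M)$ intervals whose endpoints have ratio at most $1+1/\log M$. Classify the indices $k$ by the supports of their links and by the intervals containing the entries. The largest class, relabeled, is a chain of length $m$, where $cM/\log^CM\le m\le M$. We keep the corresponding sets $H_k$. They are nested, so (3.10) persists.

Let $w\in H_{k+1}$ and $u=w-x_k$. Since $z_k=x_k+u-(w-z_k)$, (3.10) and Young's inequality give
$$\langle z_k,Ju\rangle\ge\tfrac12\|u\|^p-C\|w-z_k\|^p-m^{-p}.$$
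Expand the left side by (i) and (2.8), and separate the positive and negative terms. This yields
$$\|u\|^p+\sum_e|\langle a_e^k,u\rangle|\,\langle a_e^k,|u|\rangle^{p-2}\le C\big(\Omega_k(u)+\|w-z_k\|^p+m^{-p}\big),\tag{3.11}$$
where
$$\Omega_k(u)=\sum_e\langle a_e^k,u\rangle_+\langle a_e^k,|u|\rangle^{p-2}.$$
Moreover, because $x_k$ and $w$ lie in $H_k$,
$$\langle a_e^k,u\rangle_+\le\langle a_e^k,w-z_k\rangle.\tag{3.12}$$

*Case $p>2$.* Put $u_k=z_{k+1}-x_k$. At least half of the indices $k<m$ satisfy $\|\Delta_k\|\le C\|\bar\rho\|$. Classifying these by the dyadic sizes of the entries of $u_k$, we find a set $G$ of at least $m/P$ of them such that $|u_l|\le2|u_k|+1/m$ for all $k,l\in G$.

Fix $k\in G$ minimizing $\Omega_k(u_k)$, and let $R=\Omega_k(u_k)+\|\bar\rho\|^p$. Since $p>2$, (3.11) implies
$$\|u_k\|^p+\sum_e|\langle a_e^k,u_k\rangle|^{p-1}\le CR .$$
For $0<\theta\le1$ put $\rho=\bar\rho+\theta|u_k|$, so that $\|\rho\|^p\le CR$. By (iii),
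$$\iota_e(|u_k|)\le|\langle a_e^k,u_k\rangle|+\eta\langle a_e^0,|u_k|\rangle+2/m .$$
Together with Lemma 3.8, this shows that $\rho$ satisfies (3.5) with $\gamma=9/m+C\theta R^{1/(p-1)}$.

Apply Lemma 3.4 to this $\rho$. For $l\in G$ we have $\theta|u_l|\le2\rho$, and hence $\theta\langle a_e^l,|u_l|\rangle\le C\beta_e$. By (3.12), $\Omega_l(u_l)\le C\theta^{2-p}t_l$. Average over $G$, and use the choice of $k$ and the inequality $m^{1-p}\le\|\rho\|^{p-2}/m$. We get
$$R\le P_1\theta^{2-p}\|\rho\|^{p-2}/m+P_1\theta R+\|\bar\rho\|^p,$$
where $P_1=C\log^Cm$ does not depend on $\theta$. Take $\theta=1/(2P_1)$. Then Lemma 3.8 gives
$$R\le PR^{(p-2)/p}/m+Pm^{-p/2},$$
so that $R\le Pm^{-p/2}$. Therefore $\|x_k-z_k\|\le\|u_k\|+\|\Delta_k\|\le Pm^{-1/2}$.

*Case $p<2$.* Now the factors $\langle a_e^k,|u|\rangle^{p-2}$ are singular, and we must choose $w$ so that the entries of $u$ are not too small. Put $\Lambda=\exp\sqrt{\log M}$ and $V_i=m\bar\rho_i$. Call the coordinate $i$ *large* if $V_i\ge\Lambda$. Let $E_i$ be the set of indices $k$ such that
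$$|z_{l,i}-z_{k,i}|\le(l-k)\bar\rho_i/\Lambda\qquad\forall l>k.$$

If some large $i$ has $|E_i|\ge m/(4n)$, pass to the subchain indexed by $E_i$. The new $V_i$ is at most $1+V_i/\Lambda\le2V_i/\Lambda$, and no other $V_{i'}$ increases. Since $1\le\prod V_i\le(M+1)^n$, this can be repeated at most $C\sqrt{\log M}$ times. We may therefore assume that $m\ge M/\Lambda^C$ and that $|E_i|<m/(4n)$ for every large $i$.

Apply Lemma 3.4 with $\rho=\bar\rho$ and $\gamma=7/m$. As $p<2$, the mean of the $t_j$ is at most $Pm^{1-p}$. For any nonnegative sequence $f_j$, at most $\sum f_j/\lambda$ indices $k$ admit an $l$ with $\sum_{k\le j<l}f_j>\lambda(l-k)$; this is the one-sided maximal inequality. Apply it to $t_j$ and to $\sum_i|\Delta_{j,i}|/\bar\rho_i$, discarding at most $m/4$ indices each time. We obtain $k<m$ such that $k+1\notin E_i$ for every large $i$, and
$$T(k,l)\le P(l-k)m^{1-p},\qquad|z_l-z_k|\le C(l-k)\bar\rho\qquad\forall l>k .$$

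For each large $i$ choose $l_i>k+1$ witnessing that $k+1\notin E_i$, and set
$$w=z_{k+1}+\sum_{i\text{ large}}\lambda_i\,\frac{z_{l_i}-z_{k+1}}{l_i-k-1},\qquad0\le\lambda_i\le1/n,\qquad u=w-x_k.$$
The point $w$ is a convex combination of points of $H_{k+1}$. By the choice of $k$,
$$|w-z_k|\le C\bar\rho,\qquad\sum_e\beta_e^{p-2}\langle a_e^k,w-z_k\rangle\le Pm^{1-p}.$$

Let the $\lambda_i$ be independent and uniformly distributed. For each large $i$, the event $|u_i|<\bar\rho_i/(4n^2\Lambda)$ has probability at most $1/(2n)$. So some choice avoids all these events, and then $\bar\rho\le4n^2\Lambda|u|+\Lambda/m$. By (iii),
$$\beta_e\le C\Lambda\big(\langle a_e^k,|u|\rangle+1/m\big).$$

A term of $\Omega_k(u)$ with $\langle a_e^k,|u|\rangle\le1/m$ is at most $m^{1-p}$. By (3.12), every other term is at most $C\Lambda\beta_e^{p-2}\langle a_e^k,w-z_k\rangle$. Thus $\Omega_k(u)\le P\Lambda m^{1-p}$. Since $1-p=-p/q$, (3.11) and Lemma 3.8 give $\|x_k-z_k\|\le P\Lambda m^{-1/q}$. ∎

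We can now count the large moves of the approximants.

**3.13 Proposition.** *Let $A$ be m-accretive on $\Re^n$, and let $s>q$, $b>0$ and $0<\delta\le1$. Suppose that $\alpha_j>\alpha_j'>0$ for $1\le j\le N$, that $\alpha_{j+1}\le\alpha_j'/2$ for $j<N$, and that*
$$\|x(\alpha_N')\|\le b,\qquad\|x(\alpha_j)-x(\alpha_j')\|\ge\delta b\quad\forall j.$$
*Then $N\le B\delta^{-s}$, where $B$ depends only on $n,p,s$.*

**Proof**

For $p=2$ this follows by summing (1.1), which holds for every m-accretive $A$. Let $p\ne2$ and let $N$ be large. Rescale so that $b=1/2$. By (2.3), $x(\cdot)$ is continuous and $\|x(\varepsilon)\|\le1$ for $\varepsilon\ge\alpha_N'$.

On each interval $[\alpha_j',\alpha_j]$ there are $2^n+1$ points of the path whose mutual distances are at least $2^{-n}\delta b$. Two of them lie in a common closed orthant. A fraction $2^{-n}$ of the indices $j$ share the same orthant, and changing signs of coordinates preserves m-accretivity. At the cost of constant factors in $N$ and $\delta$, we may thus assume that all $x(\alpha_j)$ and $x(\alpha_j')$ lie in $[0,1]^n$.

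Let $L=\lceil C_1\log^5N\rceil$. Keep every $L$-th pair of points, and call the retained pairs $x_k,x_k'$, $0\le k\le M$. Then $cN/L\le M\le N$.

We verify (3.10). Let $x=x(\varepsilon)\in\{x_k,x_k'\}$. All later retained points lie in $Z(2^{-L}\varepsilon)$. By Proposition 2.9(b), each $w\in H_{k+1}$ is within $\tau$ of a point $w'$ having some $g\in Aw'$ with $\|g\|\le K2^{-L}\varepsilon$. Accretivity gives $\langle g+\varepsilon x,J(w'-x)\rangle\ge0$. Since $J$ is Hölder continuous on bounded sets,
$$\langle x,J(w-x)\rangle\ge-CK2^{-L}-C\tau^{\min\{1,p-1\}}.$$
Take $\tau$ to be a sufficiently high fixed power of $1/N$. Then $\log K\le C\log^5N$, and for $C_1$ large enough the right side is at least $-N^{-p}\ge-M^{-p}$.

Lemma 3.9 now gives $\delta\le\exp(C\sqrt{\log N})N^{-1/q}$, which implies the claim. ∎

**Proof of Theorem 3.1**

Put $r'=r$ in case (a) and $r'=r-1$ in case (b). Define
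$$W_k=\max\Big\{\|x_{k_0}\|^{r'}+\sum_{j<N}\|x_{k_{j+1}}-x_{k_j}\|^{r'}:\ N\ge0,\ k_0<\dots<k_N=k\Big\}.$$
Then $W_k\ge\|x_k\|^{r'}$, and $W_l\ge W_k+\|x_l-x_k\|^{r'}$ for $l>k$.

We claim that $W_k\le B\|x_k\|^{r'}$. Let $b=\|x_k\|$. By (2.3), all earlier approximants and all increments in the sum have norm at most $2b$, so we may assume $b>0$. For $0<\delta\le1$, list in order the increments of norm at least $\delta b$.

In case (a), each increment reduces the parameter by a factor at most $\vartheta$. Selecting from the list with a constant spacing therefore meets the hypotheses of Proposition 3.13. So the list has at most $B\delta^{-s}$ members, for any $s>q$.

In case (b), (2.3) shows that each listed increment reduces the parameter by a factor at most $1-\delta/2$. A spacing of $C/\delta$ suffices, and the list has at most $B\delta^{-s-1}$ members.

Choose $s<r'$ in case (a) and $s<r'-1$ in case (b). Summing over $\delta=1,\frac12,\frac14,\dots$ proves the claim.

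Let $\kappa=(\varepsilon_k-\varepsilon_l)/(\varepsilon_k+\varepsilon_l)$. In case (a) we have $\kappa\ge(1-\vartheta)/2$, and (3.2) holds with $\nu_k^r=2W_k/(1-\vartheta)$. In case (b), (2.3) gives $\|x_l-x_k\|\le2\kappa W_l^{1/r'}$. Hence
$$\|x_l-x_k\|^r\le2\kappa W_l^{1/r'}(W_l-W_k)\le2\kappa\big(W_l^{r/r'}-W_k^{r/r'}\big),$$
and (3.2) holds with $\nu_k^r=2W_k^{r/r'}$. ∎

**3.14 Corollary.** *Under the hypotheses of Theorem 3.1, if $\overline S(F)\ne\emptyset$, then*
$$\sum_k\frac{\varepsilon_k+\varepsilon_{k+1}}{\varepsilon_k-\varepsilon_{k+1}}\,\|x_{k+1}-x_k\|^r\le(2B)^r\min_{z\in\overline S(F)}\|z\|^r .$$

**Proof**

By (2.3), $\|x_k\|\le2\|z\|$ for every solution $z$. Now sum (3.2). ∎

The threshold in case (a) cannot be lowered.

**3.15 Theorem.** *Let $n\ge2$, $0<r<q$ and $\varepsilon_k=2^{-k}$. There is no constant $B$ for which the conclusion of Theorem 3.1 holds for all continuous $p$-monotone $F$ with $\overline S(F)\ne\emptyset$.*

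**Proof**

It suffices to take $n=2$, since further coordinates may be added with $F_i=0$. Let $p'=p/(p-1)$, and let $\delta>0$ be small. There are vectors $e_0,e_1\ge0$ of unit $p'$-norm such that
$$\|e_0-e_1\|\ge c\delta,\qquad\langle J^{-1}e_i,e_{1-i}\rangle\ge1-C_2\delta^q\quad(i=0,1),$$
with $C_2$ depending only on $p$. For $p\le2$, take $(1,0)$ and $((1-\delta^{p'})^{1/p'},\delta)$. For $p>2$, normalize $(1+\delta,1-\delta)$ and $(1-\delta,1+\delta)$; by symmetry,
$$1-\langle J^{-1}e_0,e_1\rangle=\tfrac12\langle J^{-1}e_0-J^{-1}e_1,e_0-e_1\rangle=O(\delta^2).$$

Let $N=\lceil\delta^{-q}\rceil$. For $1\le k\le N+1$ put $y_k=(1+2C_2\delta^q)^ke_{k\bmod2}$ and $a_k=J^{-1}y_k$. These points are bounded independently of $\delta$, and $\|y_{k+1}-y_k\|\ge c\delta$. There is also a $\gamma>0$ such that $\langle a_k,y_l-y_k\rangle\ge\gamma$ for all $k<l$.

For $\lambda$ a negative integer power of $2$, define
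$$F(x)=-\sum_{k\le N}\lambda^k\big(1-\langle a_k,x-y_k\rangle/\gamma\big)_+\,Ja_k .$$
Each term has the form $f(\langle a_k,x\rangle)Ja_k$ with $f$ nondecreasing, and is $p$-monotone by (2.8). Also $F(y_{N+1})=0$, so the problem is solvable.

As $\lambda\to0$ with $\delta$ fixed, $F(y_k)+\lambda^ky_k=o(\lambda^k)$ for $k\le N$. Accretivity gives
$$\lambda^k\|x(\lambda^k)-y_k\|\le\|F(y_k)+\lambda^ky_k\|,$$
so $x(\lambda^k)\to y_k$. Summing (3.2) along the parameters $\lambda^k$ would then give $(N-1)(c\delta)^r\le(CB)^r$. This is false for small $\delta$. ∎

**Remark**

The same construction shows that the norm of the approximants can decrease when $p\ne2$. For $y_1=(1,2)$ the vectors $Jy_1$ and $J^{-1}y_1$ are not parallel. So there is a nearby $y_2$ with $\langle J^{-1}y_1,y_2-y_1\rangle>0$ and $\|y_2\|<\|y_1\|$. Thus $\nu_k$ cannot be taken to be a fixed multiple of $\|x_k\|$.

For $r<p$ the constant $B$ must depend on $n$. Take $F_i(x)=2^{-i}(x_i-1)$ and $\varepsilon_k=2^{-k}$. The $k$-th coordinate moves from $1/2$ to $2/3$ between $x_k$ and $x_{k+1}$, while $\|x_k\|\le n^{1/p}$. Hence $B\ge n^{1/r-1/p}/6$. In particular, for $p>2$ the range $2<r<p$ of Theorem 3.1(a) is beyond the reach of any dimension-free estimate.

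## 4. Application to approximate solutions

Proposition 3.13 also bounds how long one must wait for a stretch of approximants that agree to a prescribed tolerance. The result applies to the operator of Proposition 2.2. It applies as well to $A=I-T$ with $T:\Re^n\to\Re^n$ nonexpansive in the $p$-norm, in which case $x(1/k)$ is the fixed point of $\frac k{k+1}T$.

**4.1 Theorem.** *Let $A$ be m-accretive on $\Re^n$ with a zero of norm at most $b$, where $b>0$. Let $r>q$ and $0<\delta\le1$. Given any $g:\mathbb N\to\mathbb N$, put $k_1=1$ and $k_{j+1}=2(k_j+g(k_j))$. Then there is an index $j\le B\delta^{-r}$, with $B$ depending only on $n,p,r$, such that*
$$\|x(\varepsilon)-x(\varepsilon')\|\le\delta b\qquad\text{whenever}\qquad\frac1{k_j+g(k_j)}\le\varepsilon,\varepsilon'\le\frac1{k_j}.$$

**Proof**

By (2.3), $\|x(\varepsilon)\|\le2b$ for all $\varepsilon$. Suppose the assertion fails for $j=1,\dots,N$. Then each of these intervals contains parameters $\alpha_j>\alpha_j'$ with $\|x(\alpha_j)-x(\alpha_j')\|>\delta b$. By construction $\alpha_{j+1}\le\alpha_j'/2$. Proposition 3.13, applied with $2b$ and $\delta/2$, bounds $N$ by a constant times $\delta^{-r}$. ∎

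**Remark**

The Hilbert space rate of [Kohlenbach, 2011] iterates a counterfunction of this kind $O(\delta^{-2})$ times. In a fixed dimension, Theorem 4.1 recovers this order for every $p\ge2$, up to an arbitrarily small loss in the exponent. Unlike the rate of [Kohlenbach & Sipoş, 2021], it does not cover infinite-dimensional spaces or maps defined only on an arbitrary convex subset.
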